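\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\lin}{lin}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{The Optimal Sample Complexity of Adapting to\\ All Downstream Tasks at Once}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A pre-trained model is expected to serve many downstream tasks, including tasks that are chosen after the data have been seen. Wang et al.\ model these tasks as mixtures of $T$ smooth and strongly convex upstream losses on $\R^d$. They prove that empirical risk minimization (ERM) solves any one fixed mixture with $\tilde O(d/\epsilon^2)$ samples. This paper determines how many samples are needed to solve \emph{all mixtures simultaneously}. Let $\kappa$ be the condition number and $\Delta$ the worst-case risk of the pre-trained model. For $T\ge\kappa$ we show that ERM succeeds with probability $1-\delta$ from
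\[
O\Big(\frac{\kappa\Delta}{\epsilon}\Big(\kappa\log\frac{eT}{\kappa}+\log\frac1\delta\Big)\Big)
\]
samples in every dimension, and that no learner improves on this by more than a constant factor. For $T\ll\kappa$ and small $\epsilon$, the term $\kappa\log(eT/\kappa)$ becomes $T\log\log(\kappa/T)$, which is again optimal. The main tool is a variance-reduced encoding of the minimizers of all mixtures.
\end{abstract}

\section{Introduction}

One purpose of pre-training is to reduce the amount of data that later tasks require. Since those tasks are unknown in advance, the natural measure of success is the sample size for the hardest of them. Wang, Chen, Xie, Fang and Lin~\cite{wang} study this measure when the downstream losses are the convex combinations of $T$ upstream losses. Their losses are $\mu$-strongly convex, $L$-smooth, $L'$-Lipschitz and bounded by $B$, and each upstream task has optimal risk zero. If the pre-trained model has risk at most $\Delta$ on every task, their main theorem \cite[Theorem~5.4]{wang} bounds the sample complexity of ERM for each downstream task by
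\begin{equation}\label{eq:old}
\frac{8dB^2}{\epsilon^2}\log\Big(1+\frac{16L'}{\epsilon}\sqrt{\frac{2\Delta}{\mu}}\Big)+\frac{8B^2}{\epsilon^2}\log\frac2\delta .
\end{equation}
They point out that $\Delta$ enters only through a logarithm, and they leave sharper bounds open.

For one fixed task, algorithmic stability already removes the dimension from \eqref{eq:old}. Improving on Klochkov and Zhivotovskiy~\cite{kz}, Nguyen-Cung and Nguyen~\cite{nn} recently showed that $O(L'^2\log(1/\delta)/(\mu\epsilon))$ samples suffice. In such results, as in \eqref{eq:old}, the exceptional event depends on the task. There is a continuum of tasks, so a typical sample may still be bad for some of them. A user who tunes the mixture weights on the data can select exactly such a task.

We therefore ask for one sample that is good for every task. The standard ways of obtaining this guarantee are expensive. Uniform convergence over the parameters costs a factor $d$. A union bound over a net of mixture weights multiplies the stability bound by $T$ and a logarithm. Neither is informative when both the model and the task collection are large.

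We show that neither factor is needed. Put $\kappa=L/\mu$ and
\begin{equation}\label{eq:H}
H(T,\kappa)=\begin{cases}\kappa\log(eT/\kappa),&T\ge\kappa,\\[2pt] T\log\big(e\log(e\kappa/T)\big),&T\le\kappa.\end{cases}
\end{equation}
The optimal sample size for solving all tasks at once is of order $\frac{\kappa\Delta}{\epsilon}\big(H(T,\kappa)+\log\frac1\delta\big)$, and ERM attains it. This holds for $\epsilon\le c\Delta$ when $T\ge\kappa$, and for $\epsilon\le c\Delta/\kappa$ when $T<\kappa$.

The intuition for \eqref{eq:H} is as follows. Sampling about $\kappa$ upstream tasks from a mixture gives a coarse approximation of its minimizer, and $H$ is the number of bits in this approximation. Finer approximations need more bits, but smoothness makes the gradient noise at nearby points strongly correlated. The main difficulty is to show that all the finer scales together cost no more than the coarsest one.

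Our contributions are the following.
(i) We prove a dimension-free guarantee for ERM that holds simultaneously for all downstream tasks. It is linear in $\Delta/\epsilon$ and logarithmic in $T$ (Theorem~\ref{thm:main}).
(ii) We prove a lower bound for arbitrary learners that matches it up to an absolute constant (Theorem~\ref{thm:lower}).
(iii) We construct a multiscale encoding of the minimizers of all mixtures (Theorem~\ref{thm:code}). It also yields a simultaneous bound for smooth Lipschitz losses without the zero-risk assumption (Proposition~\ref{prop:lip}).

\section{Setup and Methodology}\label{sec:setup}

Let $\Theta\subseteq\R^d$ be closed and convex, and let $P$ be the data distribution. The upstream losses are $\ell_t(\theta,z)$ for $t\in[T]$, with risks $f_t(\theta)=\E_{z\sim P}[\ell_t(\theta,z)]$. The task space $\Lambda$ is the probability simplex in $\R^T$. For any family indexed by $t$, the subscript $\lambda\in\Lambda$ denotes the mixture; for example, $\ell_\lambda=\sum_t\lambda_t\ell_t$. Following \cite[Section~5]{wang}, we assume:
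\begin{itemize}
\item[(A1)] Each $\ell_t(\cdot,z)$ is $\mu$-strongly convex and $L$-smooth on $\R^d$.
\item[(A2)] Each $\ell_t(\cdot,z)$ is nonnegative on $\R^d$, and $\min_\Theta f_t=0$.
\item[(A3)] The pre-trained parameter $\theta_0\in\Theta$ satisfies $\max_\lambda f_\lambda(\theta_0)=\max_tf_t(\theta_0)\le\Delta$.
\end{itemize}
We do not need the constants $L'$ and $B$. The upstream minimizers may differ, so a mixture generally has positive optimal risk.

Write $\cE_F(\theta)=F(\theta)-\min_\Theta F$. Given i.i.d.\ samples $z_1,\dots,z_n$, define
\[
\hat f_t=\frac1n\sum_{i=1}^n\ell_t(\cdot,z_i),\qquad \hat\theta_\lambda=\argmin_\Theta\hat f_\lambda,\qquad\theta_\lambda^*=\argmin_\Theta f_\lambda .
\]
Let $N_\lambda(\epsilon,\delta)$ be the least $N$ such that $\Pr(\cE_{f_\lambda}(\hat\theta_\lambda)>\epsilon)\le\delta$ for all $n\ge N$. The bound \eqref{eq:old} concerns $\max_\lambda N_\lambda$ (see Remark~\ref{rmk:ball}). We move the worst case inside the probability. The \emph{simultaneous sample complexity} $N_\Lambda(\epsilon,\delta)$ is the least $N$ such that
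\[
\Pr\Big(\sup_{\lambda\in\Lambda}\cE_{f_\lambda}(\hat\theta_\lambda)>\epsilon\Big)\le\delta\qquad\text{for all }n\ge N .
\]
Clearly $\max_\lambda N_\lambda\le N_\Lambda$.

Throughout, $c$ and $C$ are positive absolute constants that may change from line to line, and $0<\delta\le1/4$. We write $H=H(T,\kappa)$ and $\bar H=\kappa\log(e+T/\kappa)$. Then $\bar H\ge\max\{\kappa,\log T\}$, and $\bar H\le CH$ when $T\ge\kappa$. After rescaling $\theta$ we may take $\mu=1$ and $L=\kappa$, and we do so in Section~\ref{sec:alg} and in all proofs. A function is called \emph{regular} if it is $1$-strongly convex and $\kappa$-smooth on $\R^d$.

\section{Algorithm}\label{sec:alg}

The learner in this paper is plain ERM. The algorithm in this section is used only in the analysis. It describes the minimizer of a mixture $F_\lambda$ with few bits, to a receiver who knows $F_1,\dots,F_T$ but not $\lambda$. We begin with nets for a convex hull.

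\begin{lemma}\label{lem:hull}
Let $v_1,\dots,v_T\in\R^d$ have norm at most one, let $k\ge1$ be an integer, and put $h=k\log(e+T/k)$. There are finite sets $E_0,E_1,\ldots\subset\R^d$ with $\log|E_j|\le C2^jh$ such that
\[
\sum_{j\ge0}2^{j/2}\dist\Big(\sum_tc_tv_t,\,E_j\Big)\le\frac C{\sqrt k}\qquad\text{whenever }c_t\ge0\text{ and }\sum_tc_t\le1 .
\]
\end{lemma}

We fix one choice of these nets for each tuple $(v_t)$. The minimizers of mixtures do not form a convex hull, but the mixed gradients at a fixed point do. Algorithm~\ref{alg} transmits these gradients through Lemma~\ref{lem:hull}, and it transmits curvature by naming $k$ upstream tasks. The gradient correction in its last step is that of SVRG~\cite{svrg}.

\begin{algorithm}[ht]
\caption{Variance-Reduced Encoding}\label{alg}
\begin{algorithmic}
\STATE {\bfseries Input:} regular functions $F_1,\dots,F_T$, weights $\lambda$, an integer $k$, a bound $\Delta$, and $a_0=\theta_0$;
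\FOR{$j=0,1,2,\dots$}
\STATE Set $u_{t,j}=\nabla F_t(a_j)-\nabla F_t(a_{j-1})$, or $u_{t,0}=\nabla F_t(a_0)$ if $j=0$;
\STATE Let $(E^{(j)}_l)_{l\ge0}$ be the nets of Lemma~\ref{lem:hull} for $v_t=u_{t,j}/\|u_{t,j}\|$ (with $0/0=0$), multiplied by $R_j=7\cdot2^{-j/2}\sqrt{\kappa\Delta}$;
\STATE For $0\le i\le j$, let $w_{i,j}$ be a point of $E^{(i)}_{j-\lfloor i/2\rfloor}$ nearest to $u_{\lambda,i}$, and set $w_j=\sum_{i\le j}w_{i,j}$;
\STATE For each multiset $\{t_1,\dots,t_k\}$ from $[T]$, minimize $\frac1k\sum_{l=1}^k\big(F_{t_l}(x)-\ip{\nabla F_{t_l}(a_j)}x\big)+\ip{w_j}x$ over $x\in\Theta$, and let $a_{j+1}$ be one of these minimizers with the least value of $F_\lambda$;
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:code}
Let $F_1,\dots,F_T$ be regular and nonnegative, with $F_t(\theta_0)\le\Delta$. Run Algorithm~\ref{alg} with $k=\lceil C_0\kappa\rceil$, where $C_0$ is a large absolute constant. Then the sets $A_j=\{a_j(\lambda):\lambda\in\Lambda\}$ satisfy $\log|A_j|\le C2^j\bar H$, and
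\begin{equation}\label{eq:code}
\sum_{j\ge0}2^{j/2}\sqrt{\cE_{F_\lambda}(a_j(\lambda))}\le2\sqrt\Delta\qquad\text{for every }\lambda\in\Lambda .
\end{equation}
\end{theorem}

\begin{remark}
Sampling $C2^j\kappa$ tasks from $\lambda$, as in Maurey's method~\cite{pisier}, bounds each single term of \eqref{eq:code} by $\sqrt\Delta$. Theorem~\ref{thm:code} bounds the whole series. This is why our sample complexity has no logarithm of $1/\epsilon$.
\end{remark}

With few tasks there is a shorter code, which records the large weights on a logarithmic scale.

\begin{proposition}\label{prop:few}
Under the hypotheses of Theorem~\ref{thm:code}, suppose that $T\le\kappa$. There are sets $A_j\subseteq\Theta$ with $A_0=\{\theta_0\}$ and $\log|A_j|\le CjH$ such that $\min_{a\in A_j}\cE_{F_\lambda}(a)\le4^{-j}\Delta$ for all $j$ and $\lambda$.
\end{proposition}

\section{Explanation}

We now explain how the worst-case pre-training risk governs the downstream sample size. We start with the quantity bounded in \eqref{eq:old}, which serves as a baseline.

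\begin{proposition}\label{prop:one}
Under (A1)--(A3), for $0<\epsilon\le\Delta$ we have $\max_\lambda N_\lambda(\epsilon,\delta)\le C\frac{\kappa\Delta}\epsilon\log\frac1\delta$.
\end{proposition}

Our main theorem says that covering all tasks at once adds $H$ to the confidence term.

\begin{theorem}\label{thm:main}
Assume (A1)--(A3) and $0<\epsilon\le\Delta$. If $T<\kappa$, assume also that $\epsilon\le\Delta/\log^2(e\kappa)$. Then
\begin{equation}\label{eq:main}
N_\Lambda(\epsilon,\delta)\le C\,\frac{\kappa\Delta}\epsilon\Big(H(T,\kappa)+\log\frac1\delta\Big).
\end{equation}
With $\bar H$ in place of $H$, the bound holds for all $T$ and all $0<\epsilon\le\Delta$.
\end{theorem}

No other adaptation method does better in the worst case. A \emph{learner} is any rule, possibly randomized, that maps the sample to one parameter for each $\lambda\in\Lambda$. It may know the losses and $\theta_0$.

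\begin{theorem}\label{thm:lower}
There are absolute constants $c,\kappa_0>0$ with the following property. Let $T\ge3$, $\kappa\ge\kappa_0$ and $0<\epsilon\le c\Delta\min\{1,T/\kappa\}$. There are losses in dimension at most $T+1$, and a finite family of distributions satisfying (A1)--(A3) with $\theta_0=0$, such that the following holds. If, under every distribution of the family, a learner is $\epsilon$-optimal for all $\lambda$ simultaneously with probability at least $1-\delta$, then
\[
n\ge c\,\frac{\kappa\Delta}\epsilon\Big(H(T,\kappa)+\log\frac1\delta\Big).
\]
Moreover, for every $\epsilon\le c\Delta$ there is such a family in which one fixed task requires $n\ge c\frac{\kappa\Delta}\epsilon\log\frac1\delta$.
\end{theorem}

Two conclusions follow. First, the worst-case sample complexity under (A1)--(A3) is proportional to $\Delta$. Second, at constant confidence, solving all tasks costs $\Theta(H)$ times as much as solving the hardest one. For large $T$ this factor is $\kappa\log(eT/\kappa)$, although there are only $T$ extreme tasks.

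\begin{remark}
Exact ERM over $\Theta$ does not depend on $\theta_0$. Hence \eqref{eq:main} holds with $\Delta=\min_\theta\max_tf_t(\theta)$, the optimal value of the minimax pre-training problem of \cite{wang}. Every pre-trained point certifies a sufficient sample size, and the minimax point gives the best certificate.
\end{remark}

\begin{remark}\label{rmk:ball}
In \cite{wang}, ERM is restricted to $\{\theta\in\Theta:\|\theta-\theta^*_\lambda\|^2\le2f_\lambda(\theta_0)/\mu\}$, a set that depends on the unknown $\theta_\lambda^*$. The proof of Proposition~\ref{prop:one} applies unchanged to that estimator. On the success event of Theorem~\ref{thm:main}, it coincides with $\hat\theta_\lambda$ for every task with $f_\lambda(\theta_0)\ge\epsilon$. For the remaining tasks, $\theta_0$ is already $\epsilon$-optimal.
\end{remark}

The argument also applies when the Lipschitz constant is the scale parameter, as in \cite{kz,nn}.

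\begin{proposition}\label{prop:lip}
Assume (A1), that the risks are finite, and that $\|\nabla\ell_t(\theta,z)\|\le L'$ for $\theta\in\Theta$. Then, without (A2) or (A3), for every $\epsilon>0$,
\[
N_\Lambda(\epsilon,\delta)\le C\Big(\frac{L'^2}{\mu\epsilon}+\kappa\Big)\Big(\kappa\log\Big(e+\frac T\kappa\Big)+\log\frac1\delta\Big).
\]
\end{proposition}

\section{Conclusion}

We determined the sample size needed to adapt to every mixture of smooth and strongly convex upstream tasks. It is independent of the dimension, linear in the worst-case pre-training risk, and logarithmic in the number of tasks once that number exceeds the condition number. ERM attains it without modification. It would be interesting to know what remains true when only the population risks are strongly convex.

\clearpage
\appendix
\begin{center}\textit{\Large Supplementary Materials}\end{center}

\section{Related Work}

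\textbf{One strongly convex task.}
The dimension-free $1/n$ rate of ERM was proved in expectation in \cite{ssss}. It was proved with high probability up to a factor $\log n$ in \cite{kz}, and without that factor in \cite{nn}. Bounds for smooth losses that improve with the optimal risk appear in \cite{sst,zyj,zhu,nn}. Estimators other than ERM with relative-error guarantees are given in \cite{hsu,davis}. Proposition~\ref{prop:one} belongs to this line of work, and we do not claim dimension-free fast rates for one task as new. We prove it because Theorem~\ref{thm:main} needs a version that is valid as soon as $n\ge C\kappa\log(1/\delta)$.

\textbf{Many tasks.}
Guarantees that are uniform over mixture weights are derived from the complexity of the hypothesis class in \cite{cortes,sl}. Nets of the simplex are used in \cite{mansour}, and the map from weights to minimizers is studied in \cite{deng}. Wegel et al.~\cite{wegel} estimate entire Pareto sets in high dimension by exploiting structure such as sparsity. We know of no earlier simultaneous bound for general smooth and strongly convex losses that is dimension-free, linear in $1/\epsilon$ and logarithmic in $T$.

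\textbf{Techniques.}
Lemma~\ref{lem:sample} is a variant of the replace-one argument of \cite{ssss,sst}. Algorithm~\ref{alg} combines Maurey's sampling~\cite{pisier}, the SVRG correction~\cite{svrg} and the majorizing measure theorem~\cite{talagrand}. The ghost sample and random swaps are the classical symmetrization of Vapnik and Chervonenkis. Computing a $q$-th moment by leaving out $q$ points, as in Lemma~\ref{lem:one}, is familiar from sample compression~\cite{zhiv}. The lower bound uses Moreau envelopes and a standard change of measure.

\section{Proofs}

\subsection{Preliminaries}

For differentiable $F$, put $D_F(x,y)=F(x)-F(y)-\ip{\nabla F(y)}{x-y}$. In (F1)--(F3), $F$ is regular and $x_F$ is its minimizer over $\Theta$. The first two facts are standard.

\begin{itemize}
\item[(F1)] We have $\frac12\|x-y\|^2\le D_F(x,y)\le\frac\kappa2\|x-y\|^2$ and $\|\nabla F(x)-\nabla F(y)\|^2\le2\kappa D_F(x,y)$. For $x\in\Theta$, $D_F(x,x_F)\le\cE_F(x)$.

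\item[(F2)] If $F\ge0$, then $\|\nabla F\|^2\le2\kappa F$, so $\sqrt F$ is $\sqrt{\kappa/2}$-Lipschitz. For any regular $F$, this applies to $D_F(\cdot,y)$ plus a nonnegative constant.

\item[(F3)] Let $y$ minimize a differentiable convex function $G$ over $\Theta$, and put $\zeta=\nabla F(y)-\nabla G(y)$. Then $\|y-x_F\|\le\|\zeta\|$ and $\cE_F(y)\le\|\zeta\|^2/2$. For $x\in\Theta$,
\[
D_F(x,y)+\ip{\nabla G(y)}{x-y}\le2\cE_F(x)+2\|\zeta\|^2 ,
\]
and both terms on the left are nonnegative.
\end{itemize}

To prove (F3), first use the optimality conditions to get $\|y-x_F\|^2\le\ip{\nabla F(y)-\nabla F(x_F)}{y-x_F}\le\ip\zeta{y-x_F}$. Next write $F(x)-F(y)=D_F(x,y)+\ip{\nabla G(y)}{x-y}+\ip\zeta{x-y}$. By (F1), the absolute value of the last term is at most $D_F(x,y)+\|\zeta\|^2/2$, and also at most $D_F(x,y)/2+\|\zeta\|^2$. These two bounds give the other two claims.

\begin{itemize}
\item[(F4)] Almost surely, $\ell_\lambda(\theta,z)\le\kappa f_\lambda(\theta)$ for all $\lambda$ and $\theta$. Consequently, for fixed $\lambda$ and $\theta$ with $f_\lambda(\theta)\le\Delta$, the mean of $\ell_\lambda(\theta,\cdot)$ over $m$ samples exceeds $2\Delta$ with probability at most $e^{-m/(3\kappa)}$.
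\end{itemize}

Indeed, by (A2), $\ell_t(\cdot,z)$ almost surely has its global minimum zero at the minimizer $\theta_t^*$ of $f_t$. It therefore lies between $\frac12\|\theta-\theta_t^*\|^2$ and $\frac\kappa2\|\theta-\theta_t^*\|^2$, and so does $f_t$. The second claim is Chernoff's bound.

Finally, we use Pinelis' inequalities~\cite{pinelis}. For independent centered random vectors $X_i$ in a Euclidean space and $q\ge1$, each of the following holds with probability at least $1-2e^{-q}$:
\begin{align}
\Big\|\sum_iX_i\Big\|&\le\Big(2q\sum_i\operatorname{ess\,sup}\|X_i\|^2\Big)^{1/2},\label{eq:hoef}\\
\Big\|\sum_iX_i\Big\|&\le C\Big(q\sum_i\E\|X_i\|^2\Big)^{1/2}+Cq\max_i\operatorname{ess\,sup}\|X_i\|.\label{eq:bern}
\end{align}

\subsection{Analysis of Algorithm~\ref{alg}}

\subsubsection{Proof of Lemma~\ref{lem:hull}}

By appending zero vectors we may assume $T\ge k$. Split the coefficient vector as $c'+c''$, where $c'$ keeps the $k$ largest entries. Then $c''_t\le1/k$ for all $t$. It suffices to build nets for the two parts and take their sums.

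For $c'$, round the $k$ entries independently and without bias to adjacent multiples of $2^{-j}/k$. The mean squared error in $\sum_tc'_tv_t$ is at most $4^{-j}/k$. So some rounding has error at most $2^{-j}/\sqrt k$, and these errors are summable against $2^{j/2}$. The number of rounded vectors is at most $\binom Tk\binom{(2^j+2)k}k\le\exp(C2^jh)$.

For $c''$, let $\mathcal K$ be the set of all $\sum_tc''_tv_t$ with $0\le c_t''\le1/k$ and $\sum_t c_t''\le1$. Let $g$ be a standard Gaussian vector and put $u=\sqrt{2h/k}$. Then
\[
\E\sup_{x\in\mathcal K}\ip gx\le u+\frac1k\sum_t\E(\ip g{v_t}-u)_+\le u+\frac Tke^{-u^2/2}\le C\sqrt{h/k}.
\]
The majorizing measure theorem \cite[Theorem~2.4.1]{talagrand} provides, for any bounded $\mathcal K\subset\R^d$, sets $U_i$ with $|U_i|\le2^{2^i}$ and
\[
\sup_{x\in\mathcal K}\sum_{i\ge0}2^{i/2}\dist(x,U_i)\le C\,\E\sup_{x\in\mathcal K}\ip gx .
\]
Take $U_{j+\lceil\log_2h\rceil}$ as the $j$-th net. The shift of index divides the bound by at least $\sqrt h$, which leaves $C/\sqrt k$. \qed

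\subsubsection{Proof of Theorem~\ref{thm:code}}

The following lemma controls one round.

\begin{lemma}\label{lem:sample}
Let $\phi_1,\dots,\phi_k$ be i.i.d.\ draws from a finite family of regular functions, with $k\ge2\kappa$. Let $\Phi=\E\phi_1$, $x^*=x_\Phi$ and $\sigma^2=\E\|\nabla\phi_1(x^*)-\nabla\Phi(x^*)\|^2$. For fixed $b\in\R^d$, the minimizer $x$ of $\frac1k\sum_i\phi_i+\ip b\cdot$ over $\Theta$ satisfies $\E\,\cE_\Phi(x)\le C(\sigma^2/k+\|b\|^2)$.
\end{lemma}

\begin{proof}
Let $\phi_0$ be one more draw. Put $\psi_i=D_{\phi_i}(\cdot,x^*)$, $\alpha^2=\E\psi_0(x)$ and $\beta^2=\E\psi_1(x)$. By (F3) and symmetry,
\begin{equation}\label{eq:insample}
\beta^2+\E\ip{\nabla\Phi(x^*)}{x-x^*}\le2(\sigma^2/k+\|b\|^2).
\end{equation}
Let $x'$ be the minimizer obtained when $\phi_1$ is replaced by $\phi_0$, so that $\E\psi_0(x')=\beta^2$. By (F3), $\|x-x'\|\le\|\nabla\phi_0(x)-\nabla\phi_1(x)\|/k$. By (F1), the $L^2$ norm of the right side is at most $(\sqrt{2\kappa}(\alpha+\beta)+\sqrt2\sigma)/k$. Now (F2) gives
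\[
\alpha\le\beta+\frac\kappa k(\alpha+\beta)+\frac{\sqrt\kappa\,\sigma}k ,
\]
so $\alpha\le3\beta+\sigma\sqrt{2/k}$. Since $\E\,\cE_\Phi(x)=\alpha^2+\E\ip{\nabla\Phi(x^*)}{x-x^*}$, the lemma follows from \eqref{eq:insample}.
\end{proof}

We first count the outputs. Given $a_0,\dots,a_j$, the point $a_{j+1}$ is determined by the net points $w_{i,j}$ and one multiset. The logarithm of the number of choices is at most
\[
\sum_{i\le j}C2^{j-\lfloor i/2\rfloor}\bar H+\log\binom{T+k-1}k\le C2^j\bar H .
\]
Summing over the rounds gives the bound on $|A_j|$.

Now fix $\lambda$ and put $r_j=\sqrt{\cE_{F_\lambda}(a_j)}$. In the rest of this proof the constants $C$ do not depend on $C_0$. We show by induction on $J$ that $\sum_{j\le J}2^{j/2}r_j\le2\sqrt\Delta$. The case $J=0$ holds because $r_0\le\sqrt\Delta$.

Assume the claim for $J$. By (F2), $\sum_t\lambda_t\|u_{t,0}\|\le R_0$. For $1\le i\le J$, compare both gradients in $u_{t,i}$ with $\nabla F_t(x_{F_\lambda})$. Then (F1) and Jensen's inequality give
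\[
\sum_t\lambda_t\|u_{t,i}\|\le\sqrt{2\kappa}\,(r_i+r_{i-1})\le R_i .
\]
So Lemma~\ref{lem:hull} applies to $u_{\lambda,i}/R_i$ for every $i\le J$. Put $b_j=w_j-\nabla F_\lambda(a_j)=\sum_{i\le j}(w_{i,j}-u_{\lambda,i})$. We obtain
\begin{equation}\label{eq:bias}
\sum_{j\le J}2^{j/2}\|b_j\|\le\sum_{i\le J}\sum_{j\ge i}2^{j/2}\dist\big(u_{\lambda,i},E^{(i)}_{j-\lfloor i/2\rfloor}\big)\le\sum_{i\ge0}\frac{C2^{i/4}R_i}{\sqrt k}\le C\sqrt{\frac{\kappa\Delta}k}.
\end{equation}

Apply Lemma~\ref{lem:sample} with $b=b_j$ and $\phi=F_t+\ip{\nabla F_\lambda(a_j)-\nabla F_t(a_j)}\cdot$, where $t\sim\lambda$. Here $\Phi=F_\lambda$, and $\sigma^2\le2\kappa r_j^2$ by (F1). The random minimizer is one of the candidates for $a_{j+1}$, so
\[
r_{j+1}\le C\big(\sqrt{\kappa/k}\,r_j+\|b_j\|\big).
\]
Together with \eqref{eq:bias} and the induction hypothesis, this gives $\sum_{j\le J+1}2^{j/2}r_j\le\sqrt\Delta+C\sqrt{\kappa\Delta/k}$. The right side is at most $2\sqrt\Delta$ when $C_0$ is large. \qed

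\subsubsection{Proof of Proposition~\ref{prop:few}}

Fix $\eta\in(0,1]$ and $k=\lceil2\kappa/\eta\rceil$. Call $t$ \emph{heavy} if $\lambda_t\ge1/k$, and \emph{light} otherwise. For heavy $t$, choose the integer $m_t\ge1$ for which $\nu_t=(1+\eta)^{m_t}/k$ lies in $(\lambda_t,(1+\eta)\lambda_t]$. For light $t$, set $\nu_t=\lambda_t$ and $m_t=0$. Let $\bar\nu=\nu/\|\nu\|_1$.

Draw $t\sim\bar\nu$. Put $\phi=F_t$ if $t$ is light, and otherwise let $\phi$ be the $\nu$-weighted average of all heavy functions. Then $\E\phi=F_{\bar\nu}$, and $\sigma^2\le2\kappa\Delta$ by (F2). Among $k$ independent draws, the expected number of light ones is at most $T$. By Lemma~\ref{lem:sample} with $b=0$ and Markov's inequality, some outcome has at most $3T$ light draws and a minimizer $x$ with $\cE_{F_{\bar\nu}}(x)\le C\eta\Delta$. Since the $F_t$ are nonnegative,
\[
F_\lambda(x)\le F_\nu(x)\le\min_\Theta F_\nu+C\eta\Delta\le(1+\eta)\min_\Theta F_\lambda+C\eta\Delta .
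\]
Hence $\cE_{F_\lambda}(x)\le C\eta\Delta$.

The point $x$ is determined by the vector $(m_t)$ and the multiset of light draws. There are at most $\binom{4T}T\le16^T$ such multisets. By concavity of the logarithm,
\[
\sum_tm_t\le\sum_t\Big(1+\frac2\eta\log(1+k\lambda_t)\Big)\le T\Big(1+\frac2\eta\log\Big(1+\frac kT\Big)\Big)\le\frac{CT}{\eta^2}\log\frac{e\kappa}T .
\]
At most $(e(1+M/T))^T$ nonnegative integer vectors of length $T$ have sum at most $M$. So the number of possible points $x$ is at most $(C\eta^{-2}\log(e\kappa/T))^T$. For $j\ge1$, take $\eta=c4^{-j}$. \qed

\subsection{Analysis of Downstream ERM}

\subsubsection{Proof of Proposition~\ref{prop:one}}

The next lemma turns a small gradient error into a small excess risk. Using smoothness directly would lose a factor $\kappa$ at this step.

\begin{lemma}\label{lem:one}
Fix $\lambda$ and omit it from the notation. Let $q\ge1$ be an integer with $\eta:=12\kappa q/n\le1$, and let $\tau\ge\eta^2\Delta$. With probability at least $1-2e^{-q}$, the following implication holds:
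\[
\|\nabla(\hat f-f)(\theta^*)\|^2\le\tau\quad\Longrightarrow\quad\cE_f(\hat\theta)\le C\tau .
\]
\end{lemma}

\begin{proof}
Put $d_z=D_{\ell(\cdot,z)}(\cdot,\theta^*)$ and
\[
u_z(\theta)=\Big(1+\frac{d_z(\theta)+\eta^2\ell(\theta^*,z)}\tau\Big)^{1/2}.
\]
By (F1) and (F2),
\begin{equation}\label{eq:u}
u_z\text{ is }\sqrt{\kappa/(2\tau)}\text{-Lipschitz},\qquad\|\nabla\ell(\theta,z)\|\le\frac{2\sqrt{\kappa\tau}}\eta\,u_z(\theta).
\end{equation}
Call a sample of size $n$ \emph{good} if $\sum_iu_{z_i}(\hat\theta)^2\le5n$. For a good sample, $\frac12\|\hat\theta-\theta^*\|^2\le4\tau$. Then (F1) and (F4) give $u_z(\hat\theta)^2\le6\kappa$ for every $z$ outside a fixed null set. We claim that
\begin{equation}\label{eq:moment}
\E\Big[\mathbf 1_{\rm good}\,\big(\E_zu_z(\hat\theta)^2\big)^q\Big]\le(4e^{32})^q .
\end{equation}

Fix $z_1,\dots,z_{n+q}$ outside the null set. For $R\subset[n+q]$ with $|R|\le q$, let $\theta_{-R}$ be the ERM on the points outside $R$. Call a $q$-set $I$ good if its complement is a good sample. For such an $I$, write $u_i=u_{z_i}(\theta_{-I})$. Then $\sum_{i\le n+q}u_i^2\le5n+6\kappa q\le6n$.

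For $m\ge0$, let $I_m=\{i\in I:2^m\le u_i<2^{m+1}\}$, and let $I_{>m}$ be the union of the higher levels. Passing from $\theta_{-I}$ to $\theta_{-I_{>m}}$ restores at most $q$ points, each with $u_i<2^{m+1}$. By (F3) and \eqref{eq:u}, every $i\in[n+q]$ therefore satisfies
\begin{equation}\label{eq:levels}
|u_{z_i}(\theta_{-I_{>m}})-u_i|\le\sqrt{\frac\kappa{2\tau}}\cdot\frac qn\cdot\frac{2\sqrt{\kappa\tau}}\eta\,2^{m+1}\le\frac{2^m}4 .
\end{equation}

Consider the following random procedure, which does not depend on $I$. Start with $R=\emptyset$, and let $m$ decrease from $\lfloor\log_2\sqrt{6\kappa}\rfloor$ to $0$. In round $m$, form the candidate set
\[
\mathcal C_m=\{i\notin R:u_{z_i}(\theta_{-R})\ge\tfrac342^m\}.
\]
Add each candidate to $R$ independently with probability $\pi_m/(1+\pi_m)$, where $\pi_m=4^mq/n$. Stop if $|R|>q$.

Let $I$ be good, and suppose that $R=I_{>m}$ at the start of round $m$. By \eqref{eq:levels}, $I_m\subseteq\mathcal C_m\subseteq\{i:2^m\le2u_i\}$. So the run that adds exactly $I_m$ in each round is possible. Along this run,
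\[
\sum_m\pi_m|\mathcal C_m|\le\frac qn\cdot\frac{16}3\sum_iu_i^2\le32q .
\]
Its probability is
\[
\prod_m\pi_m^{|I_m|}(1+\pi_m)^{-|\mathcal C_m|}\ge e^{-32q}\prod_{i\in I}\frac{qu_i^2}{4n}.
\]
Different sets $I$ are different outputs of one procedure, so these probabilities sum to at most one. That is,
\[
\sum_{I\text{ good}}\ \prod_{i\in I}u_{z_i}(\theta_{-I})^2\le\Big(\frac{4e^{32}n}q\Big)^q .
\]
For i.i.d.\ points, the expectation of the left side equals $\binom{n+q}q$ times the left side of \eqref{eq:moment}. Since $\binom{n+q}q\ge(n/q)^q$, the claim follows.

By (F4), $\hat f(\theta^*)\le2\Delta$ except with probability $e^{-q}$. By \eqref{eq:moment} and Markov's inequality, goodness implies $D_f(\hat\theta,\theta^*)\le4e^{33}\tau$ except with probability $e^{-q}$. Exclude these two events and assume the premise of the lemma. Then (F3) gives
\[
D_{\hat f}(\hat\theta,\theta^*)+\ip{\nabla f(\theta^*)}{\hat\theta-\theta^*}\le2\tau .
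\]
Hence the sample is good, and $\cE_f(\hat\theta)=D_f(\hat\theta,\theta^*)+\ip{\nabla f(\theta^*)}{\hat\theta-\theta^*}\le C\tau$.
\end{proof}

To prove the proposition, take $q=\lceil\log(4/\delta)\rceil$ and $n\ge12\kappa q$. By (F2) and (F4), $\|\nabla\ell(\theta^*,z)\|^2$ has mean at most $2\kappa\Delta$ and is bounded by $2\kappa^2\Delta$. By \eqref{eq:bern}, the premise of Lemma~\ref{lem:one} holds with $\tau=C\kappa\Delta q/n\ge\eta^2\Delta$, except with probability $2e^{-q}$. Thus $\cE_f(\hat\theta)\le C\kappa\Delta q/n$ with probability at least $1-\delta$. \qed

\subsubsection{Proof of Theorem~\ref{thm:main} with $\bar H$}\label{sec:many}

This part also proves \eqref{eq:main} for $T\ge\kappa$. Put $p=\bar H+\log(1/\delta)$ and $\tau=\kappa\Delta p/n$, and assume $n\ge C\kappa p$. We show that
\begin{equation}\label{eq:goal}
\Pr\Big(\sup_\lambda\cE_{f_\lambda}(\hat\theta_\lambda)>\Gamma\tau\Big)\le Ce^{-p}
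\end{equation}
for a large absolute constant $\Gamma$. No constant $C$ below depends on $\Gamma$. Dividing $\delta$ by a constant then gives the theorem.

\paragraph{Step 1: reduction to three samples.}
Let $m=\lfloor n/2\rfloor$. Let $S_2$ consist of the last $m$ sample points and $S_1$ of the others. Let $S_3$ be a fresh sample of size $m$. Denote the empirical risks on $S_i$ by $f_t^{(i)}$, and let $\tilde\theta_\lambda$ minimize $f_\lambda^{(1)}$ over $\Theta$.

Let $\mathcal B$ be the intersection of the event in \eqref{eq:goal} with $\{\max_t\hat f_t(\theta_0)\le2\Delta\}$. By (F4) and $\log T\le p$, it suffices to bound $\Pr(\mathcal B)$. The excess risk is continuous in $\lambda$. So on $\mathcal B$ we can take the first rational $\lambda$, in a fixed enumeration, with $X:=\cE_{f_\lambda}(\hat\theta_\lambda)>\Gamma\tau$. Both $\lambda$ and $x=\hat\theta_\lambda$ depend only on the unordered sample.

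Given the unordered sample, each of $S_1$ and $S_2$ is drawn from it without replacement. For $i=1,2$, (F2) and $p\ge\kappa$ therefore give
\[
\E\|\nabla f^{(i)}_\lambda(x)-\nabla\hat f_\lambda(x)\|^2\le\frac{2\kappa\hat f_\lambda(x)}m\le\frac{12\kappa\Delta}n\le\frac{12\tau}\kappa .
\]
With conditional probability at least $3/4$, both squared norms are at most $96\tau/\kappa$.

For a fresh point $z$, consider
\[
\ell_\lambda(x,z)-\ell_\lambda(\theta_\lambda^*,z)=\ip{\nabla\ell_\lambda(\theta^*_\lambda,z)}{x-\theta_\lambda^*}+D_{\ell_\lambda(\cdot,z)}(x,\theta_\lambda^*).
\]
Its mean is $X$. We have $\|x-\theta^*_\lambda\|^2\le2X$, and the last term lies in $[0,\kappa X]$ and has mean at most $X$. So the second moment is at most $8\kappa\Delta X+2\kappa X^2$. By Chebyshev's inequality, the average over $S_3$ exceeds $X/2$ except with probability $96/(\Gamma p)+24\kappa/n\le1/4$.

Using (F3), we conclude that $\Pr(\mathcal B)\le2\Pr(\mathcal B')$. Here $\mathcal B'$ is the event that some $\lambda\in\Lambda$ and $x\in\Theta$ satisfy
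\begin{equation}\label{eq:witness}
\|x-\tilde\theta_\lambda\|^2\le96\tau/\kappa,\qquad\cE_{f^{(2)}_\lambda}(x)\le48\tau,
\end{equation}
and also $\cE_{f_\lambda^{(3)}}(x)>\Gamma\tau/2$.

\paragraph{Step 2: gradients.}
Swap the $i$-th points of $S_2$ and $S_3$ according to independent fair signs. This does not change the joint law of the samples. Condition on the data before the swaps, so that only the signs are random. Define
\[
\bar f_t=\frac{f_t^{(3)}+f_t^{(2)}}2,\qquad W_t=\frac{f_t^{(3)}-f_t^{(2)}}2,\qquad V_t(y,y')=\frac1{2m}\sum_{z\in S_2\cup S_3}\|\nabla\ell_t(y,z)-\nabla\ell_t(y',z)\|^2 .
\]
The functions $f_t^{(1)}$, $\bar f_t$ and $V_t$ do not depend on the signs, and $W_t$ is a Rademacher sum. By (F4), at the cost of probability $e^{-p}$, we may assume that $f_t^{(1)}(\theta_0)\le2\Delta$ and $\bar f_t(\theta_0)\le2\Delta$ for all $t$.

Apply Theorem~\ref{thm:code}, with $2\Delta$ in place of $\Delta$, to both families. Write $a_j\in A_j$ for the iterates of $\bar f_\lambda$, and $\tilde a_j\in\tilde A_j$ for those of $f^{(1)}_\lambda$. Let $\bar\theta$ minimize $\bar f_\lambda$ over $\Theta$, and abbreviate $\tilde\theta=\tilde\theta_\lambda$. Put $\bar D(y)=D_{\bar f_\lambda}(y,\bar\theta)$ and $\lin(y)=\ip{\nabla\bar f_\lambda(\bar\theta)}{y-\bar\theta}$. By (F1) and \eqref{eq:code}, for every $\lambda$,
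\begin{gather}
\sum_t\lambda_tV_t(y,y')\le4\kappa\big(\bar D(y)+\bar D(y')\big),\label{eq:V}\\
\sum_j2^{j/2}\sqrt{\bar D(a_j)}\le C\sqrt\Delta,\qquad\sum_j2^{j/2}\|\tilde a_j-\tilde\theta\|\le C\sqrt\Delta.\label{eq:chains}
\end{gather}

Apply \eqref{eq:hoef} with $q=C2^jp$ and take a union bound. With probability at least $1-e^{-p}$, for all $t$, $j$ and $(y,y')\in A_j\times A_{j+1}$,
\begin{equation}\label{eq:links}
\|\nabla W_t(\theta_0)\|\le C\sqrt\tau,\qquad\|\nabla W_t(y)-\nabla W_t(y')\|\le C\sqrt{2^jp\,V_t(y,y')/n}.
\end{equation}
The first bound uses (F2). Average over $t\sim\lambda$ and sum along the sequence $a_j\to\bar\theta$. By \eqref{eq:V} and \eqref{eq:chains}, for all $\lambda$ and $j$,
\begin{equation}\label{eq:grad}
\|\nabla W_\lambda(a_j)\|\le C\sqrt\tau,\qquad\|\nabla W_\lambda(\bar\theta)\|\le C\sqrt\tau .
\end{equation}

Suppose now that $(\lambda,x)$ satisfies \eqref{eq:witness}. Apply (F3) with $F=f^{(2)}_\lambda$ and $G=\bar f_\lambda$, and then (F2). This gives
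\begin{equation}\label{eq:train}
D_{f_\lambda^{(2)}}(x,\bar\theta)+\lin(x)\le C\tau,\qquad D_{f_\lambda^{(2)}}(\tilde\theta,\bar\theta)\le C\tau .
\end{equation}
Let $J=\lfloor\log_2(\Delta/\tau)\rfloor\ge0$. By \eqref{eq:chains}, \eqref{eq:train} and (F1), there is an absolute constant $C_1\ge1$ with
\begin{equation}\label{eq:anchor}
\bar D(a_J)\le C\tau,\qquad\|\tilde\theta-a_J\|^2\le C_1\tau .
\end{equation}

\paragraph{Step 3: curvature.}
We now transfer the second bound in \eqref{eq:train} from $S_2$ to $S_2\cup S_3$. For $t\in[T]$, $a\in A_J$ and an integer $0\le s\le\lceil\log_2(C_1\kappa)\rceil$, define
\[
K_{t,a,s}=\{y\in\R^d:V_t(y,a)\le2^s\kappa\tau\}.
\]
This set is closed and contains $a$. Let $\Pi=\Pi_{t,a,s}$ be a nearest-point map onto it. These objects do not depend on the signs.

The function $d_z=D_{\ell_t(\cdot,z)}(\cdot,a)$ is convex, with gradient $\nabla\ell_t(\cdot,z)-\nabla\ell_t(a,z)$. Hence
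\[
|d_z(y)-d_z(y')|^2\le\big(\|\nabla d_z(y)\|^2+\|\nabla d_z(y')\|^2\big)\|y-y'\|^2 .
\]
So, for $y,y'\in K_{t,a,s}$, the difference $D_{W_t}(y,a)-D_{W_t}(y',a)$ is a Rademacher sum whose squared coefficients total at most $C2^s\kappa\tau\|y-y'\|^2/n$.

Apply \eqref{eq:hoef} for all $t,a,s$, all $j\ge J$, and all $y,y'\in\{a\}\cup\Pi(\tilde A_j)\cup\Pi(\tilde A_{j+1})$. At level $j$ there are at most $\exp(C2^jp)$ cases. With probability at least $1-e^{-p}$, all of them satisfy
\begin{equation}\label{eq:curvlinks}
|D_{W_t}(y,a)-D_{W_t}(y',a)|\le C\sqrt{2^s\kappa\tau}\,\sqrt{2^jp/n}\;\|y-y'\| .
\end{equation}

Assume \eqref{eq:links} and \eqref{eq:curvlinks}. Let $(\lambda,x)$ satisfy \eqref{eq:witness}, and put $a=a_J$. By \eqref{eq:anchor}, $V_t(\tilde\theta,a)\le C_1\kappa^2\tau$. So for each $t$ there is a least admissible $s$ with $\tilde\theta\in K_{t,a,s}$. For this $s$,
\[
2^s\kappa\tau\le\kappa\tau+2V_t(\tilde\theta,a),\qquad\|\Pi\tilde a_j-\tilde\theta\|\le2\|\tilde a_j-\tilde\theta\| .
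\]
Sum \eqref{eq:curvlinks} along the sequence $a,\Pi\tilde a_J,\Pi\tilde a_{J+1},\dots$, which converges to $\tilde\theta$. Since $D_{W_t}(a,a)=0$,
\begin{align*}
|D_{W_t}(\tilde\theta,a)|&\le C\sqrt{\frac{(\kappa\tau+V_t(\tilde\theta,a))\,p}n}\Big(2^{J/2}\|\tilde\theta-a\|+\sum_{j\ge J}2^{j/2}\|\tilde a_j-\tilde\theta\|\Big)\\
&\le C\sqrt{\tau\big(\tau+V_t(\tilde\theta,a)/\kappa\big)} .
\end{align*}
In the last step, the large bracket is at most $C\sqrt\Delta$ by \eqref{eq:chains} and \eqref{eq:anchor}. Average over $t\sim\lambda$ and use \eqref{eq:V} and \eqref{eq:anchor}. This gives
\begin{equation}\label{eq:curv}
|D_{W_\lambda}(\tilde\theta,a)|\le C\sqrt{\tau\big(\tau+\bar D(\tilde\theta)\big)} .
\end{equation}

\paragraph{Step 4: conclusion.}
Since $\bar f_\lambda=f_\lambda^{(2)}+W_\lambda$, the three-point identity for $D_{W_\lambda}$ gives
\[
\bar D(\tilde\theta)=D_{f^{(2)}_\lambda}(\tilde\theta,\bar\theta)+D_{W_\lambda}(\tilde\theta,a)+D_{W_\lambda}(a,\bar\theta)+\ip{\nabla W_\lambda(a)-\nabla W_\lambda(\bar\theta)}{\tilde\theta-a}.
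\]
The first term is at most $C\tau$ by \eqref{eq:train}. The third is at most $\bar D(a)\le C\tau$, because $\bar f_\lambda-W_\lambda$ is convex. The fourth is at most $C\tau$ by \eqref{eq:grad} and \eqref{eq:anchor}. With \eqref{eq:curv}, we get $\bar D(\tilde\theta)\le C\tau+C(\tau\bar D(\tilde\theta))^{1/2}$, so $\bar D(\tilde\theta)\le C\tau$.

By (F2) and \eqref{eq:witness}, it follows that $\bar D(x)\le C\tau$. Since $D_{f^{(3)}_\lambda}(x,\bar\theta)\le2\bar D(x)$,
\[
f_\lambda^{(3)}(x)-f_\lambda^{(3)}(\bar\theta)\le2\bar D(x)+\lin(x)+\ip{\nabla W_\lambda(\bar\theta)}{x-\bar\theta}\le C\tau .
\]
By (F3) and \eqref{eq:grad}, also $\cE_{f^{(3)}_\lambda}(\bar\theta)\le C\tau$. Thus $\cE_{f_\lambda^{(3)}}(x)\le C\tau$ for every pair $(\lambda,x)$ satisfying \eqref{eq:witness}. For large $\Gamma$ this rules out $\mathcal B'$. Hence $\Pr(\mathcal B')\le3e^{-p}$, which proves \eqref{eq:goal}. \qed

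\subsubsection{Proof of Theorem~\ref{thm:main} for $T<\kappa$}

Now put $p=H+\log(1/\delta)$ and $W_t=\hat f_t-f_t$. Let $n\ge C_2\kappa\Delta p/\epsilon$, where $C_2$ is a large absolute constant chosen last. Take the sets $A_j$ of Proposition~\ref{prop:few} for the population risks. For each $\lambda$, choose $a_j\in A_j$ with $\cE_{f_\lambda}(a_j)\le4^{-j}\Delta$. Put $V_t(y,y')=\E\|\nabla\ell_t(y,z)-\nabla\ell_t(y',z)\|^2$. By (F1),
\[
\sum_t\lambda_tV_t(a_j,a_{j+1})\le C4^{-j}\kappa\Delta,\qquad\|a_j-a_{j+1}\|\le C2^{-j}\sqrt\Delta .
\]
Apply \eqref{eq:bern} and a union bound. With probability at least $1-e^{-p}$, for all $t$, $j$ and $(y,y')\in A_j\times A_{j+1}$,
\[
\|\nabla W_t(y)-\nabla W_t(y')\|\le C\sqrt{\frac{(j+1)p\,V_t(y,y')}n}+\frac{C(j+1)p\,\kappa\|y-y'\|}n ,
\]
and $\|\nabla W_t(\theta_0)\|^2\le C\kappa\Delta p/n$. The last bound uses (F2) and (F4). Averaging over $t\sim\lambda$ and summing over $j$ gives
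\begin{equation}\label{eq:fewgrad}
\sup_\lambda\|\nabla W_\lambda(\theta_\lambda^*)\|^2\le C\kappa\Delta p/n\le C\epsilon/C_2 .
\end{equation}

By (F4), $\max_t\hat f_t(\theta_0)\le2\Delta$ except with probability $e^{-p}$. On this event, all $\hat\theta_\lambda$ and $\theta_\lambda^*$ lie within distance $2\sqrt\Delta$ of $\theta_0$. On that ball, the gradients of $f_t$ and $\hat f_t$ have norm at most $4\kappa\sqrt\Delta$, and $0\le f_t\le9\kappa\Delta$. By (F3), $\|\hat\theta_\lambda-\hat\theta_{\lambda'}\|\le4\kappa\sqrt\Delta\,\|\lambda-\lambda'\|_1$. So the map $\lambda\mapsto\cE_{f_\lambda}(\hat\theta_\lambda)$ is $34\kappa^2\Delta$-Lipschitz for $\|\cdot\|_1$. It therefore suffices to prove excess risk at most $\epsilon/2$ on a fixed net $\mathcal N\subset\Lambda$ with $\log|\mathcal N|\le CT\log(e\kappa\Delta/\epsilon)$.

Apply Lemma~\ref{lem:one} to each point of $\mathcal N$, with $q=\lceil p+\log|\mathcal N|\rceil$ and $\tau=c\epsilon$. Choose $c\le1$ so that the conclusion of the lemma is at most $\epsilon/2$. Since $\log(e\kappa)\le\sqrt{\Delta/\epsilon}$ and $T\le p$, we have $q\le Cp\sqrt{\Delta/\epsilon}$. Hence $\eta=12\kappa q/n\le(C/C_2)\sqrt{\epsilon/\Delta}$. For large $C_2$ the hypotheses of the lemma hold, and \eqref{eq:fewgrad} supplies its premise. The total failure probability is at most $4e^{-p}$. Replacing $\delta$ by $\delta/4$ finishes the proof. \qed

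\subsubsection{Proof of Proposition~\ref{prop:lip}}

After rescaling, the gradients on $\Theta$ are bounded by $G=L'/\sqrt\mu$. Set $\Delta=CG^2/\kappa$ with $C$ large. By monotonicity in $\epsilon$, it suffices to prove \eqref{eq:main}, with $\bar H$ in place of $H$, for $\epsilon\le\Delta$.

The proof of Theorem~\ref{thm:code} uses nonnegativity and $\theta_0$ only to obtain $r_0^2\le\Delta$ and $\sum_t\lambda_t\|u_{t,0}\|\le R_0$. The second inequality now follows from $G^2\le\kappa\Delta$. For the first, apply Lemma~\ref{lem:sample} with $\phi=F_t$ for $t\sim\lambda$, $b=0$ and $k=\lceil2\kappa\rceil$. It gives a starting point $a_0(\lambda)$ with $r_0^2\le\Delta$ that is determined by a multiset of size $k$. So Theorem~\ref{thm:code} holds with this starting point, and $\log|A_0|\le C\bar H$.

Section~\ref{sec:many} uses (A2) and (A3) for two purposes only. One is to invoke Theorem~\ref{thm:code}. The other is to bound mean squared gradients by a multiple of $\kappa\Delta$, at $x$ and $\theta_\lambda^*$ in Step~1 and at $\theta_0$ in \eqref{eq:links}. These bounds now hold at every point of $\Theta$. A union bound extends the first inequality of \eqref{eq:links} from $\theta_0$ to all of $A_0$. The rest of the proof is unchanged. \qed

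\section{Examples for Theorem~\ref{thm:lower}}

We hide an independent estimation problem near the minimizer of each of $M$ downstream tasks. The following definition lists the geometry that this requires.

\begin{definition}
Let $\rho\ge1$. An \emph{$(M,\rho)$-configuration} consists of quadratics $Q_1,\dots,Q_T$ on a Euclidean space, weights $\lambda^1,\dots,\lambda^M\in\Lambda$, and affine functions $\alpha_1,\dots,\alpha_M$, with the following properties.
\begin{itemize}
\item[(a)] Each $Q_t$ is $1$-strongly convex and $\kappa/2$-smooth, has minimum zero at a point $x_t^*$, and satisfies $Q_t(0)\le\Delta$.
\item[(b)] For all $s$ and $t$, we have $\|\nabla\alpha_s\|^2\le\rho\Delta$, $\alpha_s(0)\le0$ and $\alpha_s(x_t^*)\le0$.
\item[(c)] The minimizer $x^s$ of $Q_{\lambda^s}+\alpha_s$ satisfies $\alpha_s(x^s)\ge\Delta/33$, and $\alpha_{s'}(x^s)\le-\Delta/33$ for $s'\ne s$.
\end{itemize}
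\end{definition}

Replacing each function $F$ by $r^2F(\cdot/r)$ multiplies $\Delta$ by $r^2$ and preserves the definition. So it is enough to build each configuration for one value of $\Delta$.

\begin{lemma}\label{lem:test}
Suppose that an $(M,\rho)$-configuration exists, that $\kappa\ge400\rho$, and that $\epsilon\le10^{-5}\Delta/\rho$. Then, in one more dimension, there are losses and $M+1$ distributions that satisfy (A1)--(A3) with $\theta_0=0$ and have the following property. Any learner that is $\epsilon$-optimal for all of $\lambda^1,\dots,\lambda^M$ with probability at least $1-\delta$ under each distribution needs $n\ge c\frac{\kappa\Delta}\epsilon\log\frac M\delta$.
\end{lemma}

\begin{proof}
Put $\omega=400\rho/\kappa\le1$ and $\gamma=3\sqrt{\epsilon/(\rho\Delta)}$, so that $\gamma\rho\le1/100$. Write $\theta=(x,y)$ with $y\in\R$. For $z\in\{0,\pm1\}^M$, define
\begin{gather*}
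\beta_{s,z}(\theta)=\alpha_s(x)+z_s\sqrt{\rho\Delta}\,y,\qquad m_z=\frac1\omega\max\big(\{0\}\cup\{\beta_{s,z}:z_s\ne0\}\big),\\
h_z(\theta)=\min_{\theta'}\Big\{m_z(\theta')+\frac\kappa4\|\theta-\theta'\|^2\Big\},\qquad\ell_t(\theta,z)=Q_t(x)+\frac{y^2}2+h_z(\theta).
\end{gather*}
The Moreau envelope $h_z$ is convex and $\kappa/2$-smooth, and $0\le h_z\le m_z$. Moreover, $\nabla h_z(\theta)=g$ whenever $g\in\partial m_z(\theta-2g/\kappa)$. By (b), $h_z$ vanishes at $0$ and at each $(x_t^*,0)$. So (A1)--(A3) hold for every law of $z$. We take $\Theta$ to be a large ball, on which the losses are also bounded and Lipschitz.

Under $P_0$, the coordinates of $z$ are independent, and each takes the values $+1$ and $-1$ with probability $\omega/2$ each. Under $P_s$, the $s$-th coordinate instead equals $\pm1$ with probability $\omega(1\pm\gamma)/2$. Bounding the Kullback--Leibler divergence by the $\chi^2$ divergence gives
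\[
\mathrm{KL}(P_s\|P_0)\le\omega\gamma^2=\frac{3600\,\epsilon}{\kappa\Delta}.
\]

Consider $\theta=(x^s,y)$ with $|y|\le\gamma\sqrt{\rho\Delta}=3\sqrt\epsilon$. The $y$-term contributes at most $\Delta/100$ in absolute value to each $\beta_{s',z}(\theta)$. If $z_s=0$, then $m_z(\theta)=0$ by (c), so $\nabla h_z(\theta)=0$. If $z_s\ne0$, put $g=\nabla\beta_{s,z}/\omega$. The shift by $-2g/\kappa$ changes each $\beta_{s',z}$ by at most $4\rho\Delta/(\kappa\omega)=\Delta/100$. By (c), $\beta_{s,z}$ is the only positive piece at the shifted point, so $\nabla h_z(\theta)=g$. Under each of our distributions, therefore,
\[
\E\nabla h_z(\theta)=\big(\nabla\alpha_s,\ \sqrt{\rho\Delta}\,\E[z_s]/\omega\big).
\]
It follows that the minimizer of $f_{\lambda^s}$ is $(x^s,-3\sqrt\epsilon)$ under $P_s$, and $(x^s,0)$ under every other distribution of the family.

An $\epsilon$-optimal point lies within $\sqrt{2\epsilon}<\frac32\sqrt\epsilon$ of the minimizer. Let $\mathcal A_s$ be the event that, among the outputs for $\lambda^1,\dots,\lambda^M$, exactly the one for $\lambda^s$ has $y<-\frac32\sqrt\epsilon$. These events are disjoint. For a successful learner, $P_s^n(\mathcal A_s)\ge1-\delta$ for all $s$, and $\sum_sP_0^n(\mathcal A_s)\le\delta$. Choose $s$ with $P_0^n(\mathcal A_s)\le\delta/M$. The data processing inequality and $\delta\le1/4$ give
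\[
n\,\mathrm{KL}(P_s\|P_0)\ge(1-\delta)\log\frac M\delta-\log2\ge\frac14\log\frac M\delta .\qedhere
\]
\end{proof}

\paragraph{Example 1: tasks with different supports.}
Let $\min\{T,\kappa\}\ge48$, and put $k=\lfloor\min\{T,\kappa\}/8\rfloor\ge6$. Take a maximal family of $k$-subsets of $[T]$ whose pairwise intersections have size at most $k/2$. A random $k$-set meets a fixed one in more than $k/2$ elements with probability at most $2^k(k/T)^{k/2}$. So the family has $M\ge(T/(4k))^{k/2}$ members.

For a member $S$, let $\lambda^S$ be uniform on $S$. On $\R^T$, define
\[
Q_t(x)=\frac12\|x-e_t\|^2+\frac k2(x_t-1)^2,\qquad\alpha_S(x)=\Big(\frac12+\frac1k\Big)\Big(\sum_{t\in S}x_t-\frac{3k}{16}\Big),\qquad\Delta=\frac{k+1}2 .
\]
Properties (a) and (b) hold with $\rho=1$, because $6\le k\le\kappa/8$. Setting the gradient to zero gives $x^S=\frac14\mathbf 1_S$. Hence $\alpha_S(x^S)=(k+2)/32$, and $\alpha_{S'}(x^S)\le-(k+2)/32$ for $S'\ne S$. This proves (c). We obtain an $(M,1)$-configuration with
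\begin{equation}\label{eq:ex1}
\log M\ge c\min\{T,\kappa\}\log\frac{eT}{\min\{T,\kappa\}} .
\end{equation}

\paragraph{Example 2: tasks with different scales.}
Let $K$ be even with $2\le K\le T-1$. Let $J\ge1$ be an integer, put $\rho=32^{2J}$, and assume $\kappa\ge8K\rho$. Write $x=(u,v)\in\R^K\times\R$, and put $x^*=(\mathbf 1,8\sqrt K)$ and $\Delta=65K/2$. Define
\[
Q_t(x)=\frac12\|x\|^2+\frac\kappa8u_t^2\quad(t\le K),\qquad Q_t(x)=\frac12\|x-x^*\|^2\quad(t>K).
\]

Take a maximal code in $[J]^{K/2}$ with Hamming distance at least $K/4$. A ball of smaller radius contains at most $2^{K/2}J^{K/4}$ words, so the code has $M\ge\max\{1,(J/4)^{K/4}\}$ words. To a word $(j_i)$, associate the vector $w\in\R^K$ with $w_{2i-1}=32^{j_i}$ and $w_{2i}=32^{J+1-j_i}$. For distinct words, each differing position gives a coordinate with $w'_t/w_t\ge32$. Hence $\sum_tw'_t/w_t\ge8K$. Set
\[
\lambda_t^w=\frac{4(w_t^2-1)}\kappa\quad(t\le K),\qquad\lambda_T^w=1-\sum_{t\le K}\lambda_t^w\ge\frac12,\qquad\alpha_w(x)=\sqrt K\,v-\ip wu ,
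\]
with all other weights zero. Properties (a) and (b) follow from $32\le w_t\le\sqrt\rho$ and $\kappa\ge4$.

The minimizer $x^w$ has coordinates
\[
u_t=\frac{\lambda^w_T+w_t}{w_t^2}\in\Big[\frac1{w_t},\frac2{w_t}\Big],\qquad v=(8\lambda_T^w-1)\sqrt K\in[3\sqrt K,7\sqrt K].
\]
Therefore $\alpha_w(x^w)\ge3K-2K=K$, and $\alpha_{w'}(x^w)\le7K-8K=-K$ for $w'\ne w$. Since $K\ge\Delta/33$, property (c) holds.

\paragraph{Proof of Theorem~\ref{thm:lower}.}
Take $\kappa_0=400\cdot32^2$, and apply Lemma~\ref{lem:test} to the following configurations.

Example 2 with $K=2$ and $J=1$ has $M=1$. It gives the claim about one fixed task.

If $T\ge\kappa$, Example 1 gives $\log M\ge cH$ by \eqref{eq:ex1}.

If $1<\kappa/T\le400\cdot32^{16}$, then $H\le CT$. For $T\ge48$, use Example 1 again. For $T<48$, $H$ is bounded by a constant, and the one-task bound suffices.

Finally, let $\kappa/T>400\cdot32^{16}$. Use Example 2 with $K=2\lfloor(T-1)/2\rfloor$ and the largest $J$ such that $\rho=32^{2J}\le\kappa/(400T)$. The assumption $\epsilon\le c\Delta T/\kappa$ implies $\epsilon\le10^{-5}\Delta/\rho$. Moreover, $J\ge8$ and $J\ge c\log(e\kappa/T)$. Hence $\log M\ge\frac K4\log\frac J4\ge cH$. \qed

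\section{Limitation}

We require strong convexity and smoothness of each sample loss on all of $\R^d$. We do not treat the variant, mentioned in a footnote of \cite{wang}, in which only the risks have these properties.

Our optimality statements concern the parameters $(T,\kappa,\Delta,\epsilon,\delta)$, with $T\ge3$ and $\kappa\ge\kappa_0$. Bounds that use $d$, $B$ or $L'$, such as \eqref{eq:old}, can be smaller when those quantities are small and $\kappa$ is very large. For $T<\kappa$, the upper and lower bounds are shown to match only when $\epsilon\le c\Delta\min\{T/\kappa,\log^{-2}(e\kappa)\}$. We prove no matching lower bound for Proposition~\ref{prop:lip}. The absolute constants are large and have not been optimized.

\end{document}
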